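\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\diag}{\operatorname{diag}}
\DeclareMathOperator{\Ima}{Im}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On explicit lower bounds for commuting extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any tuple of matrices of size $n$ can be embedded in the top-left corners of
commuting matrices of size $2n$. For a bounded number of explicit matrices,
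the lower bounds on the size of such a \emph{commuting extension} that come from
Strassen's lemma or from Koszul flattenings fall short of $2n$ by a constant factor.

We close this gap over every field of characteristic different from~2. When
$n$ is a multiple of~4, we give ten matrices with entries in $\{0,1,-1\}$
that have no commuting extension of size less than $2n$. For arbitrary
$n \geq 4$, at most 64 explicit matrices suffice.

We also improve on the Koszul bounds for shorter tuples. For even $n$, the
triple associated with the product of a $2\times 2$ matrix by a
$2 \times (n/2)$ matrix needs size exactly $\lceil 7n/4 \rceil$. For $2h$
matrices satisfying canonical commutation relations, the constant $1/2$ in
Strassen's lemma can be replaced by $(3^h-1)/(3^h+1)$. Finally, we show that
over $\cc$ the existence of an extension of a given size is not a closed
condition, even for two matrices.
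\end{abstract}

\section{Introduction}

Strassen's $3n/2$ lower bound on tensor rank~\cite{strassen83} rests on a fact
about commuting matrices. Call $(Z_1,\ldots,Z_p)$ a \emph{commuting extension}
of size $r$ of a tuple $(A_1,\ldots,A_p)$ of matrices of $M_n(K)$ if the $Z_i$
are pairwise commuting matrices of $M_r(K)$ and $A_i$ is the top-left block of
$Z_i$ for every $i$. The name comes from~\cite{degani05}. We write
$\ext(A_1,\ldots,A_p)$ for the smallest possible $r$.

\begin{lemma}[Strassen] \label{lem:strassen}
For all $A_1,A_2 \in M_n(K)$,
$$\ext(A_1,A_2) \geq n+\frac12 \rk [A_1,A_2],$$
where $[A_1,A_2]=A_1A_2-A_2A_1$.
\end{lemma}

Koiran~\cite{koiran20} proposed to attack tensor rank by extending this lemma
to longer tuples. His Problem~1 asks when a commuting extension of a given size
exists. He showed that if the $Z_i$ must also be diagonalizable, the optimal
size is within $n$ of the rank of the tensor with slices $A_1,\ldots,A_p$.
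Without this requirement we always have
\begin{equation} \label{eq:2n}
\ext(A_1,\ldots,A_p) \leq 2n,
\end{equation}
because all products of the matrices
$\left(\begin{smallmatrix} A_i & -A_i\\ A_i & -A_i\end{smallmatrix}\right)$
vanish (this construction is credited to Zuiddam in~\cite{koiran20}). In both
versions, what was missing was a method for ruling out small extensions of a
given tuple. We study the version without diagonalizability.

\begin{problem} \label{pb:explicit}
Is the bound~(\ref{eq:2n}) attained by an explicit tuple whose length does not
grow with $n$?
\end{problem}

Three earlier tools bear on this question. First, the Koszul
flattenings of~\cite{landsberg15} apply to commuting extensions. The flattening
of a commuting tuple $(I_r,Z_1,\ldots,Z_{2q})$ has rank $\binom{2q}{q}r$, and
it contains that of $(I_n,A_1,\ldots,A_{2q})$, a matrix of size
$\binom{2q+1}{q}n$. The resulting bound is at most $(2-\frac{1}{q+1})n$.
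Second, a space of commuting matrices of size $r$ has dimension at most
$\lfloor r^2/4 \rfloor+1$ by Schur's theorem~\cite{schur05}. This yields
exactly $2n$, but only for tuples of more than $n^2-n$ matrices. Third, one can
count parameters. The dimension formula for commuting varieties of Levy, Ngo
and \v{S}ivic~\cite{levy21} implies that seven \emph{generic} complex matrices
of size $n\geq 5$ need size $2n$.\footnote{The group $GL_{r-n}$ acts freely by
conjugation on the extensions of minimal size $r$, and commuting 7-tuples of
size $r \geq 5$ form a variety of dimension $8\lfloor r^2/4\rfloor+7$. Hence
$7n^2+(r-n)^2 \leq 8\lfloor r^2/4\rfloor+7$, which fails for $n \leq r<2n$. We
will not use this fact.} Like the count showing that most tensors have quadratic
rank, this argument does not exhibit an example.

Our main result answers Problem~\ref{pb:explicit}. Throughout the paper, $K$ is
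a field of characteristic different from~2, $E_{ij}$ denotes a matrix unit, and
$a \otimes I_k$ is the block matrix with blocks $a_{ij}I_k$.

\begin{theorem} \label{th:ten}
Let $n=4k$. Consider the ten matrices $a \otimes I_k \in M_n(K)$, where
$a \in M_4(K)$ ranges over
$$E_{11},\ E_{22},\ E_{33}, \qquad E_{ij}+E_{ji}\ \ (1 \leq i<j \leq 4),
\qquad J=E_{12}-E_{21}+E_{34}-E_{43}.$$
Their smallest commuting extension has size exactly $2n$.
\end{theorem}

\subsection{Results and methods} \label{sec:results}

The number $\ext(A_1,\ldots,A_p)$ depends only on the space $\V$ spanned by
$I_n$ and the $A_i$, and we also denote it by $\ext(\V)$. The proof of
Theorem~\ref{th:ten} determines this number for a large class of matrix algebras.

\begin{theorem} \label{th:algebra}
Let $\A=\bigoplus_j M_{N_j}(K) \otimes I_{k_j}$ be an algebra of block diagonal
matrices of size $n=\sum_j N_jk_j$. If $N_j \geq 4$ for all $j$, then
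$\ext(\A)=2n$. In particular, for every $n \geq 4$ the bound~(\ref{eq:2n}) is
attained by an explicit tuple of at most 64 matrices with entries in $\{0,1\}$.
\end{theorem}

The hypothesis on the $N_j$ cannot simply be dropped. For blocks of size~2 the
answer is different, and we can again compute it exactly.

\begin{theorem} \label{th:three}
For every $k \geq 1$ we have $\ext(M_2(K)\otimes I_k)=\lceil 7k/2 \rceil$.
Equivalently, the three matrices $E_{12}\otimes I_k$, $E_{21}\otimes I_k$,
$E_{22}\otimes I_k$ of size $n=2k$ need an extension of size exactly
$\lceil 7n/4 \rceil$.
\end{theorem}

The algebra in this theorem is the space of slices of the tensor for
multiplying a $2 \times 2$ matrix by a $2 \times k$ matrix, and
$\lceil 7k/2 \rceil$ is the number of products used by Hopcroft and
Kerr~\cite{hopcroft71} for that task. The rank of these tensors is studied
in~\cite{hopcroft71} and, recently, in~\cite{yang26}. What is new here is that
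the lower bound holds for all commuting extensions, diagonalizable or not.

Our third bound is a direct generalization of Lemma~\ref{lem:strassen}, which
is the case $h=1$, $U=K^n$.

\begin{theorem} \label{th:ccr}
Let $P_1,\ldots,P_h,Q_1,\ldots,Q_h \in M_n(K)$. Let $U$ be a subspace of $K^n$
and $\Omega:U \to K^n$ a linear map. Assume that for all $u \in U$ and all $i,j$,
$$[P_i,P_j]u=[Q_i,Q_j]u=0, \qquad [P_i,Q_j]u=\delta_{ij}\,\Omega u.$$
Then
$$\ext(P_1,\ldots,P_h,Q_1,\ldots,Q_h) \geq n+\frac{3^h-1}{3^h+1}\rk \Omega.$$
\end{theorem}

For fixed $h$ there are explicit examples with $\rk\Omega=n-o(n)$
(Corollary~\ref{cor:weyl}). The table below compares the ratios $r/n$ that we
obtain for $p$ explicit matrices, in the limit along an infinite sequence of
sizes $n$, with the largest ratios that Koszul flattenings can give.
\begin{center}
\begin{tabular}{l|ccccc}
number $p$ of matrices & 3 & 4 & 6 & 8 & 10\\ \hline
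Koszul flattenings & $3/2$ & $5/3$ & $7/4$ & $9/5$ & $11/6$\\
this paper & $7/4$ & $9/5$ & $27/14$ & $81/41$ & $2$
\end{tabular}
\end{center}

The proof of Theorem~\ref{th:ten} has two ingredients. Let $B$ and $C$ be the
top-right and bottom-left blocks of the matrix extending some $X \in \V$. If
$r<2n$ then $C$ has a nonzero kernel. The first ingredient is that each element
of $\V$ commuting with $X$ induces a map from $\ker C$ to $\ker B$. If the
commutators of these elements spread $\ker C$ over a large enough subspace,
we get $\dim \ker B \geq \dim \ker C$. Together with the transposed inequality,
this forces $r \geq 2n$. We compare two kernels, instead of comparing a rank
with $n$, and this is why no lower order term is lost.

The argument breaks down when $\ker C$ is an eigenspace of $X$. The second
ingredient removes this possibility. The eigenvalues of a commuting extension
are finitely many linear forms on $\V$, whereas our spaces contain infinite
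families of matrices of low rank. We can therefore arrange that $X$ is
nilpotent while the matrix extending it is invertible. Moving a hypothetical
computation into a convenient position by means of symmetries is a familiar
step in lower bounds for matrix multiplication; see for instance~\cite{blaser99}.

We do not know whether fewer than ten explicit matrices can be used in
Theorem~\ref{th:ten}, and we do not determine $\ext(M_3(K)\otimes I_k)$. Our
results also leave open whether two matrices can require more than
$\lceil 3n/2 \rceil$.

\subsection{Connection to barrier results} \label{sec:barriers}

A \emph{rank method} bounds the rank of a tensor by the rank of a matrix that
depends linearly on it. For complex tensors of format $n\times n\times n$, such
methods were shown in~\cite{efremenko18} to stop at $8n$, and
Lovitz~\cite{lovitz26} has lowered this barrier to $2n-1$. It is noted
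in~\cite{koiran20} that diagonalizable extensions escape these barriers, since
they essentially characterize tensor rank.

Our results show that commuting extensions can outperform all rank methods even
when diagonalizability is ignored. For an algebra $\A$, the number $\ext(\A)$
is a lower bound on the rank of the corresponding tensor
(Remark~\ref{rem:rank}). Theorem~\ref{th:algebra} gives the value $2n$ for a
tensor of format $n \times n \times 16$, which for $n \geq 16$ is beyond
Lovitz's barrier. For the triple of Theorem~\ref{th:three} the gap is linear in
$n$. When 6 divides $n$, the border rank is at most $5n/3$~\cite{bini79}, so no
rank method can prove more than $5n/3$, while we obtain $7n/4$. We claim no
record for tensor rank itself, where larger explicit bounds are known by other
methods~\cite{alexeev11,blaser99}.

The same example shows that the tuples with an extension of a given size need
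not form a closed set. Closedness questions of this kind are raised
in~\cite{ganesh26} in connection with border rank.

\subsection{Organization of the paper}

Section~\ref{sec:background} sets up notation and explains how to make one
matrix of an extension invertible. Section~\ref{sec:three} contains the
simplest application, Theorem~\ref{th:three}. Theorems~\ref{th:ten}
and~\ref{th:algebra} are proved in Section~\ref{sec:ten}, and
Theorem~\ref{th:ccr} in Section~\ref{sec:ccr}. Section~\ref{sec:limits} deals
with closedness.

\section{Background on commuting extensions} \label{sec:background}

An extension over $K$ is also an extension over the algebraic closure of $K$.
\emph{In all proofs of lower bounds we therefore assume that $K$ is
algebraically closed.}

Given a commuting extension of size $r=n+s$, we write
$$Z_i=\begin{pmatrix} A_i & B_i\\ C_i & D_i \end{pmatrix},
\qquad B_i:K^s \to K^n, \quad C_i:K^n \to K^s.$$
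The top-left blocks of $Z_iZ_j=Z_jZ_i$ give the identity behind
Lemma~\ref{lem:strassen}:
\begin{equation} \label{eq:corner}
[A_i,A_j]=B_jC_i-B_iC_j.
\end{equation}
The $Z_i^T$ form a commuting extension of the $A_i^T$, with top-right blocks
$C_i^T$ and bottom-left blocks $B_i^T$. A change of basis of $K^n$ can be
applied to the $A_i$ and to their extension at the same time. We will also use
the following description, which does not refer to blocks.

\begin{lemma} \label{lem:free}
Let $Z_1,\ldots,Z_p$ be commuting endomorphisms of a space $M$ of dimension
$r$. Let $\iota:K^n \to M$ and $\pi:M \to K^n$ be linear maps such that
$\pi\iota=I_n$ and $\pi Z_i \iota=A_i$ for all $i$. In a suitable basis of $M$,
the $Z_i$ form a commuting extension of the $A_i$.
\end{lemma}
\begin{proof}
We have $M=\Ima\iota \oplus \ker \pi$. Take the image under $\iota$ of the
standard basis, followed by a basis of $\ker\pi$.
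\end{proof}

Let $\V \subseteq M_n(K)$ be a subspace containing $I_n$. A \emph{commuting
extension of $\V$} is a linear map $Z:\V \to M_r(K)$ with pairwise commuting
values, such that $Z(I_n)=I_r$ and the top-left block of $Z(a)$ is $a$ for all
$a \in \V$. If $\V$ is spanned by $I_n,A_1,\ldots,A_p$, such a map exists if
and only if the $A_i$ have a commuting extension of size $r$. Indeed, one can
define $Z$ on a basis made of $I_n$ and some of the $A_i$, and extend it linearly.

\subsection{Making one matrix invertible}

\begin{lemma} \label{lem:generic}
Let $K$ be algebraically closed and let $Z$ be a commuting extension of $\V$.
Let $x:K^d \to \V$ be a polynomial map such that $I_n$ lies in the linear span
of its image. Then $Z(x(t))$ is invertible for all $t$ in a nonempty Zariski
open subset of $K^d$.
\end{lemma}
\begin{proof}
The matrices $Z(a)$ can be triangularized simultaneously. Their diagonal entries
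are then linear forms $\lambda_1,\ldots,\lambda_r$ on $\V$ with
$\lambda_i(I_n)=1$. By the hypothesis on $x$, none of the polynomials
$\lambda_i(x(t))$ is zero. Hence their product $\det Z(x(t))$ is a nonzero
polynomial.
\end{proof}

The matrix supplied by Lemma~\ref{lem:generic} will have low rank but need not
be nilpotent. We correct this by letting another element of $\V$ play the role
of the identity.

\begin{lemma} \label{lem:normal}
Let $K$ be infinite and let $Z$ be a commuting extension of $\V$ of size $r$.
Let $g,x \in \V$ be such that $g$ and $Z(x)$ are invertible and $X=g^{-1}x$
satisfies $X^2=0$. Let $Y_1,\ldots,Y_q \in g^{-1}\V$ satisfy $XY_i=0$. Then
$(X,Y_1,\ldots,Y_q)$ has a commuting extension of size $r$ in which the matrix
extending $X$ is invertible.
\end{lemma}
\begin{proof}
For $\tau \in K$ let $g_\tau=g+\tau x=g(I_n+\tau X)$. This matrix is
invertible, with inverse $(I_n-\tau X)g^{-1}$. Since $Z(x)$ is invertible, we
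can choose $\tau$ so that $Z(g_\tau)=Z(g)+\tau Z(x)$ is invertible too.

Let $\iota:K^n \to K^r$ and $\pi:K^r \to K^n$ be the inclusion of, and the
projection on, the first $n$ coordinates. Set $Y_0=X$ and
$$\pi'=g_\tau^{-1}\pi Z(g_\tau), \qquad
Z'_i=Z(g_\tau)^{-1}Z(gY_i) \quad (0 \leq i \leq q).$$
The $Z'_i$ commute, and $Z'_0=Z(g_\tau)^{-1}Z(x)$ is invertible. Moreover
$\pi'\iota=I_n$ and
$$\pi'Z'_i\iota=g_\tau^{-1}gY_i=(I_n-\tau X)Y_i=Y_i.$$
We conclude by Lemma~\ref{lem:free}.
\end{proof}

\section{Three matrices: from small commutators to large extensions}
\label{sec:three}

In Lemma~\ref{lem:strassen}, a commutator of large rank gives a large lower
bound. When one matrix of the extension is invertible, a commutator of small
rank can be more useful.

\begin{lemma} \label{lem:reverse}
Let $A_1,A_2 \in M_n(K)$ satisfy $[A_2,A_1]=A_1$. If $(Z_1,Z_2)$ is a commuting
extension of size $r$ and $Z_1$ is invertible, then
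$$r \geq 2n-\frac12 \rk A_1.$$
\end{lemma}
\begin{proof}
By~(\ref{eq:corner}),
$$A_1=\begin{pmatrix} B_1 & -B_2 \end{pmatrix}
\begin{pmatrix} C_2 \\ C_1 \end{pmatrix}.$$
If $C_1u=C_2u=0$, this identity shows that $A_1u=0$. Then $Z_1$ vanishes on
$(u,0)$, so $u=0$. The right factor is therefore of rank $n$. In the same way,
if $w^TB_1=w^TB_2=0$ then $w^TA_1=0$ and $(w^T,0)Z_1=0$, so the left factor is
of rank $n$. The inner dimension of the product is $2s$, and Sylvester's
inequality gives $\rk A_1 \geq 2n-2s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
Let $Z$ be a commuting extension of $\V=M_2(K)\otimes I_k$ of size $r$.
Matrices of rank one span $M_2(K)$. By Lemma~\ref{lem:generic} there are
nonzero vectors $v,w \in K^2$ such that $Z(x)$ is invertible for
$x=vw^T\otimes I_k$. Choose $\gamma \in GL_2(K)$ with $w^T\gamma^{-1}v=0$, and
let $g=\gamma \otimes I_k$. The matrix $\gamma^{-1}vw^T$ has rank one and
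square zero, so after a change of basis of $K^2$ we have
$X=g^{-1}x=E_{12}\otimes I_k$. The matrix $Y=E_{11}\otimes I_k$ belongs to
$g^{-1}\V=\V$ and satisfies $XY=0$, $[Y,X]=X$. By Lemmas~\ref{lem:normal}
and~\ref{lem:reverse}, $r \geq 4k-k/2$.

For the upper bound let $t=\lceil k/2 \rceil$. Write $I_k=R_1S_1+R_2S_2$, where
the $R_i$ are $k \times t$ matrices and the $S_i$ are $t \times k$ matrices. On
$M=K^k \oplus K^k \oplus K^t \oplus K^k$ define
\begin{align*}
Z_1(a,b,c,d)&=(0,\ a,\ -S_2a,\ R_1c),\\
Z_2(a,b,c,d)&=(0,\ 0,\ S_1a,\ b+R_2c),\\
Z_3(a,b,c,d)&=(0,\ 0,\ 0,\ a).
\end{align*}
Both $Z_1Z_2$ and $Z_2Z_1$ send $(a,b,c,d)$ to $(0,0,0,R_1S_1a)$, and
$Z_3Z_i=Z_iZ_3=0$ for all $i$. Let $\iota(u_1,u_2)=(u_2,u_1,0,0)$ and
$\pi(a,b,c,d)=(b,a+d)$. Then $\pi\iota=I_{2k}$, and the three maps
$\pi Z_i\iota$ send $(u_1,u_2)$ to $(u_2,0)$, $(0,u_1)$ and $(0,u_2)$
respectively. By Lemma~\ref{lem:free} we have an extension of size
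$3k+t=\lceil 7k/2 \rceil$.
\end{proof}

\section{Ten matrices: from kernels to the optimal bound} \label{sec:ten}

\subsection{A configuration of four matrices}

Consider the following elements of $M_4(K)$:
\begin{equation} \label{eq:config}
X=E_{14}, \qquad Y_1=E_{24}+E_{13}, \qquad Y_2=E_{34}-E_{12},
\qquad Y_3=E_{22}-E_{33}.
\end{equation}
They satisfy $X^2=0$, $XY_i=Y_iX=0$ and
\begin{equation} \label{eq:brackets}
[Y_1,Y_2]=2X, \qquad [Y_3,Y_1]=Y_1, \qquad [Y_3,Y_2]=-Y_2.
\end{equation}
For $n \geq 4k$, we use the same letters for the matrices of size $n$ obtained
by tensoring with $I_k$ and then adding $n-4k$ zero rows and columns. A vector
of $K^n$ is accordingly written $u=(u_1,u_2,u_3,u_4,u_5)$, with
$u_1,\ldots,u_4 \in K^k$ and $u_5 \in K^{n-4k}$.

\begin{lemma} \label{lem:expand}
If $F$ is a subspace of $K^n$ such that $F \cap \ker X=\{0\}$, then
$$\dim(XF+Y_1F+Y_2F)=3\dim F.$$
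\end{lemma}
\begin{proof}
The hypothesis says that $u \mapsto u_4$ is injective on $F$. For $u,v,w \in F$,
$$Xu+Y_1v+Y_2w=(u_4+v_3-w_2,\ v_4,\ w_4,\ 0,\ 0).$$
If this vector is zero then $v_4=w_4=0$, so $v=w=0$. The first block now gives
$u_4=0$, so $u=0$.
\end{proof}

The next proposition is the heart of the paper.

\begin{proposition} \label{prop:key}
Let $(Z_0,Z_1,Z_2,Z_3)$ be a commuting extension of size $r$ of the matrices
$X,Y_1,Y_2,Y_3 \in M_n(K)$. If $Z_0$ is invertible, then $r \geq 2n$.
\end{proposition}
\begin{proof}
Let $s=r-n$, $F=\ker C_0 \subseteq K^n$ and $G=\ker B_0 \subseteq K^s$. If
$u \in F \cap \ker X$ then $Z_0$ vanishes on $(u,0)$, so $u=0$. Hence
Lemma~\ref{lem:expand} applies to $F$.

Since $X$ commutes with $Y_i$, equation~(\ref{eq:corner}) gives
$B_0C_i=B_iC_0$. It follows that
$$C_iF \subseteq G \qquad (i=1,2,3).$$
Applying~(\ref{eq:corner}) to $Y_i$ and $Y_j$, we obtain
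$$[Y_i,Y_j]F \subseteq B_1G+B_2G+B_3G.$$
The right-hand side has dimension at most $3\dim G$. By~(\ref{eq:brackets}) it
contains $XF+Y_1F+Y_2F$, which has dimension $3\dim F$. Thus
$\dim G \geq \dim F$, that is,
\begin{equation} \label{eq:half}
s-\rk B_0 \geq n-\rk C_0.
\end{equation}

Now consider the transposed extension, whose first matrix $Z_0^T$ is also
invertible. If we reverse the order of the first four blocks of $K^n$, the
tuple $(X^T,Y_1^T,-Y_2^T,-Y_3^T)$ becomes $(X,Y_1,Y_2,Y_3)$. We can therefore
apply~(\ref{eq:half}) to $(Z_0^T,Z_1^T,-Z_2^T,-Z_3^T)$, and we get
$$s-\rk C_0 \geq n-\rk B_0.$$
The sum of this inequality and~(\ref{eq:half}) gives $s \geq n$.
\end{proof}

\subsection{Finding the configuration}

By~(\ref{eq:2n}), only the lower bounds in Theorems~\ref{th:ten}
and~\ref{th:algebra} remain to be proved. In both cases we locate a copy
of~(\ref{eq:config}) to which Proposition~\ref{prop:key} applies.

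\begin{proof}[Proof of Theorem~\ref{th:ten}]
Let $\mathcal{S}$ be the space of symmetric matrices of size~4. Together with
$I_n$, the ten matrices span $\V=(\mathcal{S} \oplus KJ)\otimes I_k$. Let $Z$
be a commuting extension of $\V$ of size $r$. The matrices $\ell\ell^T$ span
$\mathcal{S}$. By Lemma~\ref{lem:generic} there is a nonzero $\ell \in K^4$
such that $Z(x)$ is invertible for $x=\ell\ell^T\otimes I_k$. We will apply
Lemma~\ref{lem:normal} with $g=J \otimes I_k$.

Equip $K^4$ with the nondegenerate alternating form
$\langle u,v\rangle=u^TJv$. Complete $f_1=J^{-1}\ell$ to a basis
$(f_1,f_2,f_3,f_4)$ such that
$\langle f_4,f_1\rangle=\langle f_3,f_2\rangle=1$ and such that $f_1,f_4$ are
orthogonal to $f_2,f_3$. The matrix $J^{-1}\ell\ell^T$ represents the map
$v \mapsto \langle v,f_1\rangle f_1$, which is $E_{14}$ in the new basis.

For $a,b \in K^4$, the map
$$\phi_{a,b}: v \mapsto \langle v,a\rangle b+\langle v,b\rangle a$$
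is represented by $J^{-1}\bigl((Jb)(Ja)^T+(Ja)(Jb)^T\bigr)$, so it belongs to
$J^{-1}\mathcal{S}$. In the new basis,
$$\phi_{f_1,f_2}=E_{24}+E_{13}, \qquad \phi_{f_1,f_3}=E_{34}-E_{12},
\qquad -\phi_{f_2,f_3}=E_{22}-E_{33}.$$
Up to a change of basis, we thus have $g^{-1}x=X$ and
$Y_1,Y_2,Y_3 \in g^{-1}\V$. By Lemma~\ref{lem:normal}, the tuple
$(X,Y_1,Y_2,Y_3)$ has a commuting extension of size $r$ whose first matrix is
invertible. Proposition~\ref{prop:key} shows that $r \geq 2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:algebra}]
Let $Z$ be a commuting extension of $\A$ of size $r$. By
Lemma~\ref{lem:generic} there are nonzero vectors $v_j,w_j \in K^{N_j}$ such
that $Z(x)$ is invertible for $x=\bigoplus_j v_jw_j^T\otimes I_{k_j}$. Choose
$\gamma_j \in GL_{N_j}(K)$ with $w_j^T\gamma_j^{-1}v_j=0$, and let
$g=\bigoplus_j \gamma_j\otimes I_{k_j}$. Each matrix $\gamma_j^{-1}v_jw_j^T$
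has rank one and square zero. Since $N_j \geq 4$, it is equal to $E_{14}$ in a
suitable basis of $K^{N_j}$.

In these bases, define three elements of $g^{-1}\A=\A$ by using the formulas
for $Y_1,Y_2,Y_3$ from~(\ref{eq:config}) in every factor $M_{N_j}(K)$. After a
permutation of the coordinates, $g^{-1}x$ and these three elements are the
matrices $X,Y_1,Y_2,Y_3 \in M_n(K)$ for $k=\sum_j k_j$. Lemma~\ref{lem:normal}
and Proposition~\ref{prop:key} give $r \geq 2n$.

Finally, every $n \geq 4$ can be written $n=N+4m$ with $4 \leq N \leq 7$ and
$m \geq 0$. The algebra $M_N(K)\oplus (M_4(K)\otimes I_m)$, with the second
summand omitted if $m=0$, has dimension at most 65. It is spanned by $I_n$ and
at most 64 matrices with entries in $\{0,1\}$.
\end{proof}

\section{Canonical commutation relations: from two matrices to $2h$ matrices}
\label{sec:ccr}

For Theorem~\ref{th:ccr} we compare the same two kernels, and we bound
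$\dim G$ by induction on the number of matrices. The invertibility of $Z_0$ is
replaced by the following classical lemma of Flanders~\cite{flanders62}.
Derksen and Makam~\cite{derksen16} use it in a similar induction to compare
commutative and noncommutative rank.

\begin{lemma} \label{lem:flanders}
Let $K$ be infinite, and let $C$ have maximal rank in a linear space of
matrices. Then $C'(\ker C) \subseteq \Ima C$ for every $C'$ in this space.
\end{lemma}
\begin{proof}
Suppose that $Cu=0$ and $C'u \notin \Ima C$. Let $Cu_1,\ldots,Cu_\rho$ be a
basis of $\Ima C$. The vectors $(C+tC')u_1,\ldots,(C+tC')u_\rho,C'u$ are
independent for $t=0$, hence also for some $t \neq 0$. For this $t$ they all
lie in the image of $C+tC'$, which contradicts the maximality of $\rho$.
\end{proof}

Let $\theta_h=(3^h-1)/(3^h+1)$. Note that $\theta_0=0$ and
$\theta_h=(1+2\theta_{h-1})/(2+\theta_{h-1})$.

\begin{proposition} \label{prop:ccr}
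Let $K$ be infinite, and let $V$ be a space of dimension $2h$ with a
nondegenerate alternating form $\sigma$. Let $U,S,W$ be finite-dimensional
spaces and $\Omega:U \to W$ a linear map. Suppose that the linear maps
$C(x):U \to S$ and $B(x):S \to W$ depend linearly on $x \in V$ and satisfy
\begin{equation} \label{eq:ccr}
B(x)C(y)-B(y)C(x)=\sigma(x,y)\,\Omega \qquad (x,y \in V).
\end{equation}
Then $\dim S \geq \theta_h \rk\Omega$.
\end{proposition}
\begin{proof}
The case $h=0$ is trivial. Let $h \geq 1$, and set $\theta=\theta_{h-1}$,
$s=\dim S$, $m=\rk\Omega$. By restricting to a complement of $\ker\Omega$ and
projecting on $\Ima\Omega$, we may assume that $U=W=K^m$ and $\Omega=I_m$.

Choose $x \neq 0$ such that $B(x)$ and $C(x)$ both have maximal rank, and
denote these ranks by $m-b$ and $m-c$. Choose $z$ with $\sigma(x,z)=1$, and let
$V'$ be the orthogonal complement of $\{x,z\}$. Define
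$$F=\ker C(x), \qquad G=\sum_{y \in V'} C(y)F.$$
For $y \in V'$, the restrictions $C(y):F \to G$ and $B(y):G \to K^m$
satisfy~(\ref{eq:ccr}), with $\Omega$ replaced by the inclusion of $F$ in
$K^m$. Since $\dim F=c$, the induction hypothesis gives $\dim G \geq \theta c$.

For $u \in F$ and $y \in V$, equation~(\ref{eq:ccr}) reads
$B(x)C(y)u=\sigma(x,y)u$. Hence $G \subseteq \ker B(x)$, and $B(x)$ maps
$C(z)F$ isomorphically onto $F$. In particular the sum $G+C(z)F$ is direct, and
it lies in $\Ima C(x)$ by Lemma~\ref{lem:flanders}. The two inclusions give
$$s-(m-b) \geq \theta c, \qquad (2+\theta)c \leq m.$$

The maps $\widetilde B(y)=C(y)^T$ and $\widetilde C(y)=-B(y)^T$ also
satisfy~(\ref{eq:ccr}) with $\Omega=I_m$. The same argument, with the same $x$,
shows that
$$s-(m-c) \geq \theta b, \qquad (2+\theta)b \leq m.$$
Combining the four inequalities, we obtain
$$s \geq m-(1-\theta)\frac{b+c}{2} \geq m-\frac{1-\theta}{2+\theta}\,m
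=\theta_h m.$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ccr}]
Let $(A_1,\ldots,A_{2h})=(P_1,\ldots,P_h,Q_1,\ldots,Q_h)$, and consider a
commuting extension of size $n+s$. For $x \in K^{2h}$ let $B(x)=\sum_i x_iB_i$,
and let $C(x)$ be the restriction of $-\sum_i x_iC_i$ to $U$.
By~(\ref{eq:corner}) these maps satisfy~(\ref{eq:ccr}) for the form
$\sigma(x,y)=\sum_{i=1}^h (x_iy_{h+i}-x_{h+i}y_i)$. Hence
$s \geq \theta_h\rk\Omega$.
\end{proof}

\begin{corollary} \label{cor:weyl}
Let $n=d^h$ with $d \geq 2$, and identify $K^n$ with the space of polynomials
in $t_1,\ldots,t_h$ of degree less than $d$ in each variable. Let
$P_i=\partial/\partial t_i$. Let $Q_i$ be the multiplication by $t_i$, followed
by the removal of the monomials divisible by $t_i^d$. Every commuting extension
of these $2h$ matrices has size at least $n+\theta_h(d-1)^h$. For fixed $h$,
this is $\bigl(2-\frac{2}{3^h+1}-o(1)\bigr)n$.
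\end{corollary}
\begin{proof}
Operators attached to distinct variables commute. On the space $U$ of
polynomials of degree less than $d-1$ in each variable, $[P_i,Q_i]$ acts as the
identity. Apply Theorem~\ref{th:ccr} with $\Omega$ the inclusion of $U$ in $K^n$.
\end{proof}

\section{Limits of commuting extensions} \label{sec:limits}

In this section $K=\cc$. We first recall Strassen's passage from tensor
decompositions to extensions, as presented in the appendix of~\cite{koiran20}.
Let $T$ be the tensor with slices $A_0=I_n,A_1,\ldots,A_p$. A decomposition of
$T$ with $r$ terms has the form
$$A_j=\sum_{i=1}^r w_{ij}\,u_iv_i^T \qquad (0 \leq j \leq p).$$
Suppose that all $w_{i0}$ are nonzero. After rescaling we may take $w_{i0}=1$.
Lemma~\ref{lem:free} then applies to $Z_j=\diag(w_{1j},\ldots,w_{rj})$, to the
matrix $\pi$ with columns $u_i$ and to the matrix $\iota$ with rows $v_i^T$.
It shows that $\ext(A_1,\ldots,A_p) \leq r$.

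\begin{remark} \label{rem:rank}
If the slices of $T$ form a basis of an algebra $\A$, then
$\ext(\A) \leq \rk(T)$. Indeed, a minimal decomposition reads
$a=\sum_i w_i(a)u_iv_i^T$ for $a \in \A$, where the $w_i$ are nonzero linear
forms. Choose an invertible $g \in \A$ on which no $w_i$ vanishes. The above
construction applies to the decomposition $a=\sum_i w_i(ga)\,g^{-1}u_iv_i^T$.
\end{remark}

\begin{lemma} \label{lem:border}
If the border rank of $T$ is at most $r$, then $(A_1,\ldots,A_p)$ is a limit of
tuples that have a commuting extension of size $r$.
\end{lemma}
\begin{proof}
Take a sequence of tensors converging to $T$, each with a decomposition into
$r$ terms. By a small perturbation we can make all coefficients $w_{i0}$
nonzero. The first slices converge to $I_n$, so they are eventually invertible.
Multiply the slices of each tensor on the left by the inverse of its first
slice. The new sequence still converges to $T$, and the above construction
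applies to each of its members.
\end{proof}

\begin{proposition} \label{prop:limits}
\leavevmode
\begin{itemize}
\item[(i)] If 6 divides $n$, the triple of Theorem~\ref{th:three} is a limit of
triples with a commuting extension of size $5n/3$, but it has no commuting
extension of size less than $7n/4$.
\item[(ii)] Let $\Lambda=\diag(1,2,3,4,5)$ and $u=(1,1,1,1,1)^T$. The pair
$A_1=\Lambda$, $A_2=\Lambda^3+uu^T$ is a limit of pairs with a commuting
extension of size~6, but it has no such extension.
\end{itemize}
\end{proposition}
\begin{proof}
The product of a $2\times 2$ matrix by a $2\times 3$ matrix has border rank at
most~10~\cite{bini79}. The tensor in~(i) is a sum of $n/6$ copies of this
tensor, so its border rank is at most $5n/3$. Part~(i) follows from
Lemma~\ref{lem:border} and Theorem~\ref{th:three}.

In~(ii), the tensor $T$ is the sum of a tensor with diagonal slices and a
tensor of rank one. Its rank is at most~6, and Lemma~\ref{lem:border} applies.
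Suppose that the pair has an extension of size~6, so that $B_1,B_2$ are vectors
and $D_1,D_2$ are scalars. The image of $[A_1,A_2]=\Lambda uu^T-uu^T\Lambda$ is
the plane $L$ spanned by $u$ and $\Lambda u$. By~(\ref{eq:corner}), $(B_1,B_2)$
is a basis of $L$. The top-right blocks of $Z_1Z_2=Z_2Z_1$ give
$$A_1B_2+B_1D_2=A_2B_1+B_2D_1,$$
so $\Lambda^3B_1$ lies in the span of $u,\Lambda u,\Lambda^2u$. It also lies in
the span of $\Lambda^3u,\Lambda^4u$. These five vectors are the columns of an
invertible Vandermonde matrix. Hence $B_1=0$, a contradiction.
\end{proof}

Part~(ii) also shows that the hypothesis $w_{i0} \neq 0$ cannot be removed from
Strassen's construction: the tensor with slices $I_5,A_1,A_2$ has rank at
most~6, whereas $\ext(A_1,A_2) \geq 7$.

\end{document}
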